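\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\title[One-iteration convergence of warm-started OA]{A short proof of one-iteration convergence for warm-started outer approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{abstract}
Tamm, Eichfelder and Kronqvist gave conditions under which outer approximation, warm-started with the linearization points of a solved convex mixed-integer nonlinear program, solves every slightly tightened problem in one iteration. We give a short, self-contained proof of their theorem. A single strictly feasible point replaces both the theory of tangent cones and the sensitivity theorem used in the original proof. The argument needs no assumption of parameter stability, and it uses the constraint qualification only at the old optimal solution.
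\end{abstract}

\maketitle

\section{Introduction}

Outer Approximation (OA) solves a convex Mixed-Integer Nonlinear Programming (MINLP) problem by alternating between a continuous Nonlinear Programming (NLP) subproblem and a Mixed-Integer Linear Programming (MILP) relaxation \cite{DG,FL}. When a sequence of similar problems has to be solved, the relaxation can be carried over from each problem to the next. Tamm, Eichfelder and Kronqvist showed that one iteration can then be enough \cite[Theorem~13]{TEK}. Their theorem applies when the right-hand sides are slightly tightened, the optimal integer assignment is stable under changes of the parameter, and no other assignment ties with it in the old relaxation.

The proof in \cite{TEK}, which is the only one we know of, has two parts. One part shows that OA stops if the MILP returns the assignment it started from \cite[Theorem~8]{TEK}. It quotes the optimality condition on the tangent cone, and the equality of the tangent and linearized cones under the linear independence constraint qualification (LICQ). The latter is proved in \cite[Chapter~12]{NW} with the implicit function theorem. This part goes back to the finite convergence proofs in \cite{DG,FL}; a recent version, which takes the first-order optimality condition as known, is \cite[Lemma~6]{TK}. The other part shows that the MILP does return the same assignment. It uses the stability assumption and a theorem on the continuity of optimal values \cite{Fiacco}.

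Our contribution is the observation that one point does the work of both parts. We take a strictly feasible point close to the old optimal solution. It remains strictly feasible when the parameter changes a little. Its cost rules out all other integer assignments, and its slack shows that the new cuts close the gap for the assignment that remains. None of the three quoted results is needed. The proof uses only the solvability of a linear system with independent rows, the definition of the derivative, and the gradient inequality for convex functions.

The individual devices are classical. Our first step is the usual passage from the LICQ to the condition of Mangasarian and Fromovitz \cite{MF}. Strictly feasible points are a standard tool in stability theory, see \cite{EG,Hogan}. Moving slightly towards such a point is the textbook way of using Slater's condition, see \cite{Mangasarian} for background, and this condition was already assumed by Duran and Grossmann \cite{DG}. We claim only their combination into a direct proof, and the weaker hypotheses that result.

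Section~\ref{sec:background} fixes the setting. Section~\ref{sec:theory} contains the proof and some by-products, and Section~\ref{sec:conclusions} concludes.

\section{Problem formulation and background}\label{sec:background}

We work in the setting of \cite{TEK}. Inequalities between vectors, including strict ones, are meant componentwise.

\subsection{Parameterized convex MINLP}
For $\lambda$ in a set $P\subset\R^k$, consider
\begin{equation}\tag{$P_\lambda$}\label{eq:P}
\begin{array}{rl}
\displaystyle\min_{x,y} & f(x,y):=c^\top x+d^\top y\\
\text{s.t.} & g^\lambda(x,y)\le0,\quad h(x,y)\le0,\quad Ax+By\le b,\\
& x\in\R^n,\ y\in\Z^m.
\end{array}
\end{equation}
The components of $g^\lambda$ and $h$ are convex and continuously differentiable on $\R^{n+m}$. The polyhedron $\F_L:=\{(x,y)\mid Ax+By\le b\}$ is bounded, and $g^\lambda(x,y)$ is continuous in $\lambda$ for each $(x,y)\in\F_L$.

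Only one integer assignment $y^*$ will ever be fixed, so we collect all constraints for this assignment in the map
\[
G^\lambda(x):=\bigl(g^\lambda(x,y^*),\ h(x,y^*),\ Ax+By^*-b\bigr).
\]
The subproblem NLP$(y^*,\lambda)$ minimizes $f(x,y^*)$ over the compact set $\{x\mid G^\lambda(x)\le0\}$. The LICQ holds at a feasible $x$ if the gradients $\nabla G_j^\lambda(x)$ of the active constraints, those with $G^\lambda_j(x)=0$, are linearly independent. In \cite{TEK} it is a standing assumption at all optimal solutions of all NLP subproblems.

\subsection{The warm-started outer approximation algorithm}
The gradient cut of a constraint $\varphi\le0$ at a point $z'$ is the inequality $\varphi(z')+\nabla\varphi(z')^\top(z-z')\le0$. For a finite set $\X$ of linearization points, let $\Omega(\X,\lambda)$ be the set of all $(x,y)\in\F_L$ with $y\in\Z^m$ that satisfy the gradient cuts of all components of $g^\lambda$ and $h$ at all points of $\X$. The subproblem MILP$(\X,\lambda)$ minimizes $f$ over $\Omega(\X,\lambda)$.

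Suppose that OA is warm-started with $\X$ and $y^*$, as in the cut-tightening rule of \cite{TEK}, and that NLP$(y^*,\lambda)$ is feasible. The first iteration computes an arbitrary optimal solution $x^1$ of this subproblem and sets
\[
UB:=f(x^1,y^*),\qquad \X^1:=\X\cup\{(x^1,y^*)\},\qquad LB:=\min_{\Omega(\X^1,\lambda)}f.
\]
A convex function lies above its linearizations, so $\Omega(\X^1,\lambda)$ contains the feasible set of \eqref{eq:P}. The optimal value of \eqref{eq:P} therefore lies between $LB$ and $UB$. If $LB\ge UB$, then $(x^1,y^*)$ is optimal and the algorithm stops, whatever its tolerance.

\section{Theoretical justification}\label{sec:theory}

\subsection{Convergence in one iteration}
We recall two notions from \cite{TEK}.

\begin{definition}
An optimal solution $(x^*,y^*)$ of MILP$(\X,\lambda^0)$ is \emph{integer unique} if, for some $\varepsilon>0$,
\begin{equation}\label{eq:gap}
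f(x,y)>f(x^*,y^*)+\varepsilon\quad\text{for all }(x,y)\in\Omega(\X,\lambda^0)\text{ with }y\ne y^*.
\end{equation}
An optimal solution $(x^*,y^*)$ of $(P_{\lambda^0})$ is \emph{parameter stable} if \eqref{eq:P} has an optimal solution with integer part $y^*$ for all $\lambda\in P$ near $\lambda^0$.
\end{definition}

The next theorem contains \cite[Theorem~13]{TEK}. That result assumes in addition that $(x^*,y^*)$ is parameter stable, that $\X$ was generated by OA, and that the LICQ holds for the other subproblems.

\begin{theorem}\label{thm:main}
Let $g^\lambda=g-F\lambda$ with an entrywise non-negative matrix $F$, and let $\lambda^0\in P$. Suppose that $(x^*,y^*)$ is optimal for $(P_{\lambda^0})$ and is an integer unique optimal solution of $\mathrm{MILP}(\X,\lambda^0)$, and that the LICQ holds for $\mathrm{NLP}(y^*,\lambda^0)$ at $x^*$. Then there is $\delta>0$ such that, for every $\lambda\in P$ with $\lambda\le\lambda^0$ and $\|\lambda-\lambda^0\|<\delta$, OA warm-started with $\X$ and $y^*$ stops after one iteration with $LB=UB$ and an optimal solution of \eqref{eq:P}.
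\end{theorem}

\begin{proof}
\emph{Step 1: a strictly feasible point.}
By the LICQ there is $w$ with $\nabla G_j^{\lambda^0}(x^*)^\top w=-1$ for all active $j$. A short step from $x^*$ along $w$ makes the active constraints negative and keeps the others negative. It thus gives a point $\bar x$ with
\begin{equation}\label{eq:point}
G^{\lambda^0}(\bar x)<0\quad\text{and}\quad f(\bar x,y^*)<f(x^*,y^*)+\varepsilon,
\end{equation}
where $\varepsilon$ is as in \eqref{eq:gap}. Choose $\delta$ so that $G^\lambda(\bar x)<0$ whenever $\|\lambda-\lambda^0\|<\delta$, and let $\lambda$ be as in the statement. Then $\bar x$ is feasible for NLP$(y^*,\lambda)$, so $x^1$ exists and $UB\le f(\bar x,y^*)$. Suppose, for a contradiction, that some $(u,y)\in\Omega(\X^1,\lambda)$ has $f(u,y)<UB$.

\emph{Step 2: the cost of $\bar x$ excludes $y\ne y^*$.}
Passing from $\lambda^0$ to $\lambda$ only tightens the cuts of $g$, by $F(\lambda^0-\lambda)\ge0$, so $(u,y)\in\Omega(\X,\lambda^0)$. As $f(u,y)<f(\bar x,y^*)$, \eqref{eq:gap} and \eqref{eq:point} force $y=y^*$.

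\emph{Step 3: the slack of $\bar x$ excludes $y=y^*$.}
Let $L$ be the linearization of $G^\lambda$ at $x^1$. The cuts at $(x^1,y^*)$ and the linear constraints say that $L(u)\le0$, and $f(u,y^*)<UB$ says that $c^\top u<c^\top x^1$. By convexity, $L(\bar x)\le G^\lambda(\bar x)<0$. Hence, for small $s>0$, the point $v:=(1-s)u+s\bar x$ has $L(v)<0$ and $c^\top v<c^\top x^1$. Since $G^\lambda(x^1)\le0$, we get for small $t>0$
\[
G^\lambda\bigl((1-t)x^1+tv\bigr)=(1-t)\,G^\lambda(x^1)+t\,L(v)+o(t)<0.
\]
So $(1-t)x^1+tv$ is feasible for NLP$(y^*,\lambda)$ and cheaper than its optimal solution $x^1$. This contradiction proves $LB\ge UB$.
\end{proof}

\begin{remark}
The LICQ is sometimes read more liberally: a linear equation in $Ax+By\le b$ is counted once rather than as two inequalities, and constraints that are constant in $x$ are ignored. The proof gives \cite[Theorem~13]{TEK} under this reading too. Delete these rows from $G^\lambda$, and use the LICQ to choose $w$ also orthogonal to the rows of the equations. Every point constructed in the proof then satisfies the equations. The constant constraints hold for all $\lambda\in P$ near $\lambda^0$, because the parameter stability assumed in \cite{TEK} makes NLP$(y^*,\lambda)$ feasible.
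\end{remark}

\subsection{Further properties}
The proof has three by-products, none of which is needed for Theorem~\ref{thm:main}.

First, it gives \cite[Theorem~8]{TEK}: for any $g^\lambda$ and any $\lambda\in P$, if the LICQ holds at $x^1$ and MILP$(\X^1,\lambda)$ has an optimal solution $(u,y^*)$, then $LB=UB$. Indeed, the short step of Step~1, taken from $x^1$, yields a point with $G^\lambda(\bar x)<0$, and Step~3 then excludes $f(u,y^*)<UB$.

Second, the monotone structure matters only in Step~2, where compactness can take its place.

\begin{proposition}\label{prop:general}
In Theorem~\ref{thm:main}, replace the assumption on the form of $g^\lambda$ by the assumption that $g^\lambda_j(z)$ and $\nabla g^\lambda_j(z)$ are continuous in $\lambda$ for all $j$ and all $z\in\X$. Then the conclusion holds for all $\lambda\in P$ near $\lambda^0$, whether or not $\lambda\le\lambda^0$. In particular, $(x^*,y^*)$ is parameter stable.
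\end{proposition}

\begin{proof}
Steps~1 and~3 are unchanged, since $(\bar x,y^*)\in\F_L$ and so $G^\lambda(\bar x)$ is continuous in $\lambda$. For Step~2, consider the compact set
\[
C:=\bigl\{(x,y)\in\F_L\bigm| y\in\Z^m\setminus\{y^*\},\ f(x,y)\le f(x^*,y^*)+\varepsilon\bigr\}.
\]
If there were points $z^i\in C\cap\Omega(\X,\lambda^i)$ with $\lambda^i\to\lambda^0$, then passing to the limit in each cut would place a cluster point in $C\cap\Omega(\X,\lambda^0)$. This set is empty by \eqref{eq:gap}. Thus, after decreasing $\delta$, the set $\Omega(\X,\lambda)$ misses $C$, which again forces $y=y^*$.
\end{proof}

Third, every point satisfying \eqref{eq:point} gives an explicit parameter range in Theorem~\ref{thm:main}: one iteration suffices for all $\lambda\in P$ with $\lambda\le\lambda^0$ and $g(\bar x,y^*)<F\lambda$.

\begin{example}
Take \cite[Example~1]{TEK} with a variable right-hand side: minimize $-2x-y$ over $x,y\in[-2,10]$, $y\in\Z$, subject to $-10x+y\le4$ and
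\[
g(x,y)=3x^2+2y^2-2xy+3x-4y\le\lambda.
\]
For $\lambda^0=5.3$, let $\X$ consist of the optimal solution $(x^*,2)$, where $x^*=(1+\sqrt{64.6})/6\approx1.506$, and the point $((3+\sqrt{0.6})/6,\,3)$. The first cut gives $x\le x^*$ for $y=2$ and $x\le1.51+0.13(2-y)$ for $y\le1$. The second gives $x\le0.63-8(y-3)$ for $y\ge3$. Hence $f\ge-4.28$ at all points of $\Omega(\X,\lambda^0)$ with $y\ne2$, and \eqref{eq:gap} holds with $\varepsilon=0.7$. The point $\bar x=1.2$ has $f(\bar x,2)=-4.4$ and $g(\bar x,2)=3.12$, and it satisfies \eqref{eq:point}. One iteration therefore suffices for all $3.12<\lambda\le5.3$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

The one-iteration theorem of Tamm, Eichfelder and Kronqvist follows from the existence of a strictly feasible point that is cheaper than every point of the old relaxation with a different integer part. Integer uniqueness and the LICQ at the old optimal solution provide such a point. All hypotheses of Theorem~\ref{thm:main} on solutions thus concern the problem already solved, and the slack at this point gives a range of parameters for which one iteration is guaranteed.

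\end{document}
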